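# The Price of Limited Memory for Observable Mixed Equilibria in Multi-Player Discounted Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how fast bounded memory strategy profiles approach the optimal equilibrium of a multi-player discounted sum game when actions and memory updates are drawn by public lotteries. The error of a profile is the larger of two quantities: the leader's loss against the best exact equilibrium, and the expected gain from deviating, measured at the start of the game. For $k\ge2$ followers and discount factor $\lambda$, we show that $b$ memory states give error $O(b^{-\gamma})$, where
$$\gamma=\frac{2}{k-1}+\log_2\frac1\lambda .$$
Our main result is that this exponent is optimal for every rational $\lambda$, for Nash equilibria when $k\ge2$ and for leader equilibria when $k\geq3$. The lower bound also applies to exact equilibria and to deterministic memory updates.

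## 1 Introduction

In a discounted sum game, several players push a token through a finite graph and collect rewards that lose a factor $\lambda$ of their worth in each step. One player, the leader, proposes strategies for everybody. The others, her followers, accept if they cannot gain by deviating. For a leader equilibrium nothing more is required, while a Nash equilibrium must also leave the leader without a profitable deviation.

Gupta, Schewe, and Wojtczak [7] asked what the leader can achieve with $b$ memory states. They showed that more memory helps and that optimal pure profiles can need infinite memory. They also introduced mixed strategies whose random decisions are observable, and proved that an optimal leader profile exists for each $b$ in that model. They left open how much the bound $b$ costs.

For pure exact equilibria, the cost need not tend to zero [7]. It does if we tolerate a small incentive to deviate. The players can then follow an optimal pure play for $b-1$ steps and switch to a memoryless profile, with error $O(\lambda^b)$ against the pure optimum. We show that the mixed optimum can be exponentially more expensive to approach, and we find the exponent that governs the cost.

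### 1.1 Related Work

Kalai and Stanford [8] approximated equilibria of discounted repeated games by $\varepsilon$-equilibria of finite automata. Gan and Majumdar [6] approximate optimal correlated equilibria of stochastic games with $k$ agents, in time polynomial in $\varepsilon^{-(k+1)}$ for a fixed discount factor. We follow them in comparing approximate equilibria with the best exact one. Brice, Henzinger, and Thejaswini [3] approximate Nash equilibria of stopping games by truncation. We know of no earlier polynomial lower bound on memory for the problem of [7].

Using promised payoffs as memory goes back to Abreu, Pearce, and Stacchetti [2]. Closest to our geometry are Abreu, Brooks, and Sannikov [1], who study stochastic games with public randomisation. They show that equilibrium payoff sets have finitely many extreme points for two players and can have infinitely many for three. Lemma 4 adapts their distinction between slack and binding constraints, and our statement for one follower is the analogue of their result.

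Our lower bound uses two further known ideas. Ummels and Wojtczak [10] enforce payoff constraints through options to quit. Marcet and Marimon [9] describe optimal contracts by weights on the players, which rise when a constraint binds. We build games in which these weights run a program of our choice.

### 1.2 Results

Let $\gamma=2/(k-1)+\log_2(1/\lambda)$, and let public lotteries select actions and memory updates.

- Every game with $k\ge2$ followers has error $O(b^{-\gamma})$, for both kinds of equilibria. With one follower, finite memory gives error zero (Theorem 5).
- For every rational $\lambda\in(0,1)$ and every $\delta>0$, some fixed game has error $\Omega(b^{-\gamma-\delta})$. This holds for Nash equilibria with $k=2$ (Theorem 10), and for both kinds of equilibria with any $k\ge3$ (Theorem 12).

For example, with three followers and $\lambda=\frac12$ the optimal exponent is $2$. For leader equilibria with exactly two followers we prove only the upper bound.

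## 2 Preliminaries

A multi-player discounted sum game has followers $1,\dots,k$ and a leader $k+1$. Each vertex of a finite set $V$ is owned by one player. At $v$, the owner picks an action $a$ from a finite set $A$, the players receive the reward vector $r(v,a)\in\mathbb Q^{k+1}$, and the token moves to $T(v,a)$. A play pays $\sum_t\lambda^t r(v_t,a_t)$. We fix a start vertex $v_0$. (A random start vertex multiplies the memory in our upper bound by at most $|V|$.)

Let $\mathrm{val}_p(v)$ be the payoff that player $p$ can secure from $v$ against all others. Both sides of this zero-sum game have optimal memoryless strategies [11].

**Definition 1 (profile).** A profile consists of a countable memory $M$, an initial state $m_0$, and a finitely supported lottery over $A\times M$ for each pair $(v,m)$. The lottery selects the action and the next memory state. We write $x(v,m)$ for the expected payoff vector from $(v,m)$.

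Lotteries and their outcomes are public. The owner of a vertex may deviate before the lottery is drawn, and the others then hold her to her value. As in [7], we do not count the memory used for this punishment. In [7], the next memory state is determined by the vertex, the current state, and the action. We call such updates *deterministic*.

The *constrained* players are the followers for leader equilibria, and all players for Nash equilibria.

**Definition 2 (error).** A profile is *$\varepsilon$-stable* if
$$\mathbb E\big[\lambda^\theta\big(\mathrm{val}_p(v_\theta)-x_p(v_\theta,m_\theta)\big);\ \theta<\infty\big]\le\varepsilon$$
for every constrained $p$ and every stopping time $\theta$ that stops only at vertices of $p$. It is *stable* if it is $0$-stable. Let $\mathrm{opt}$ be the supremum of the leader's payoff over stable profiles. The *error* $\mathrm{err}(b)$ is the infimum of all $\varepsilon$ for which some $\varepsilon$-stable profile with $|M|\le b$ pays the leader at least $\mathrm{opt}-\varepsilon$.

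If the owner $p$ of $v$ is constrained, we call $x_p\ge\mathrm{val}_p(v)$ the *constraint of $v$*. A profile is stable exactly when $x(v,m)$ meets the constraint at every reachable $(v,m)$.

Logarithms are binary, $\|\cdot\|$ is the maximum norm, and $|\cdot|$ is the Euclidean norm. Positive constants $c,C$ may depend on the game, but not on the profile, $b$, $\varepsilon$, or time.

## 3 Strategy profiles with bounded memory

In this section, we prove the upper bound. An optimal profile needs only two branches per step, which gives the term $\log(1/\lambda)$. Its payoff vectors lie in finitely many hyperplanes, which gives the term $2/(k-1)$.

Let $X_v$ be the set of payoff vectors of stable profiles from $v$, and put
$$Y_v=\operatorname{conv}\bigcup_a\big(r(v,a)+\lambda X_{T(v,a)}\big).$$

**Lemma 3.** *The set $X_v$ is nonempty, compact, and convex. It consists of the points of $Y_v$ that meet the constraint of $v$.*

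*Proof.* If all players follow their optimal zero-sum strategies, the profile is stable, so $X_v\ne\emptyset$.

Let $\Phi$ be the monotone operator on families of sets that forms the above convex hulls and imposes the constraints. Clearly $X\subseteq\Phi(X)$. Conversely, every bounded family $Z\subseteq\Phi(Z)$ lies in $X$. To see this, use points of $Z$ as memory states, called *promises*, and use their convex decompositions as lotteries. By discounting, each promise equals the actual payoff.

Since $\Phi$ preserves compactness, we can take $Z$ to be the closure of $X$. By monotonicity, we can also take $Z=\Phi(X)$. Hence $X$ is closed and $X=\Phi(X)$. ∎

**Lemma 4.**
*(a) Every extreme point of $X_v$ is a convex combination of at most two points $r(v,a)+\lambda x'$, each with $x'$ extreme in $X_{T(v,a)}$.*

*(b) The extreme points of $X_v$ lie in finitely many hyperplanes.*

*Proof.* Call $x\in X_v$ *tight* if $v$ has a constraint and $x$ meets it with equality, and *slack* otherwise.

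(a) This is a case of Dubins' theorem [5]. Let $x$ be extreme in $X_v$, and consider the smallest face of $Y_v$ containing it. If this face had dimension at least two, it would contain a segment centred at $x$ on which the owner's payoff is constant. That segment would lie in $X_v$. So the face is a segment or a point, and it is a point if $x$ is slack. Extreme points of $Y_v$ have the stated form.

(b) Start with an extreme point $x^0$ at $w_0=v$. While $x^j$ is slack, write $x^j=r(w_j,a_j)+\lambda x^{j+1}$ with $x^{j+1}$ extreme at $w_{j+1}=T(w_j,a_j)$. If some $x^j$ with $j\le|V|$ is tight, then $x^0$ lies in a hyperplane determined by this short path.

Otherwise, $w_i=w_j$ for some $i<j\le|V|$. For small $s>0$, replace $x^j$ by $x^j+s(x^i-x^j)\in X_{w_j}$ and recompute $x^{j-1},\dots,x^i$. The constraints remain slack, so
$$x^i+s\lambda^{j-i}(x^i-x^j)\in X_{w_i}.$$
As $x^i$ is extreme, this forces $x^i=x^j$. Then $x^0$ is the payoff of one of finitely many lasso-shaped plays. ∎

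We use the theorem of Bronshtein and Ivanov [4]: for $k\ge2$ and $0<\zeta\le1$, a compact convex set in $\mathbb R^k$ is within Hausdorff distance $\zeta$ of a polytope with $O(\zeta^{-(k-1)/2})$ vertices. By moving the vertices to nearest points of the set and adjusting the constant, we can take them in the set.

**Theorem 5.** *For leader and for Nash equilibria, every game with $k\ge2$ followers has $\mathrm{err}(b)=O(b^{-\gamma})$. If $k=1$, then $\mathrm{err}(b)=0$ for all large $b$.*

*Proof.* The value $\mathrm{opt}$ is attained at an extreme point of $X_{v_0}$. If $k=1$, hyperplanes are lines and contain at most two extreme points each. By Lemma 4, the extreme points then form a finite memory.

Let $k\ge2$. Apply [4] to the sections of $X_v$ by the hyperplanes of Lemma 4(b). This gives a set $N_v\subseteq X_v$ of size $O(\zeta^{-(k-1)/2})$ whose convex hull is within $\zeta$ of every point of $X_v$.

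Starting from the optimal extreme point, follow Lemma 4(a) for $n$ steps. This uses fewer than $2^{n+1}$ promises. From then on, decompose the current promise by Lemma 3, and replace each continuation by a lottery over the appropriate $N_w$ whose mean is within $\zeta$ of it.

No rounding occurs before time $n$. So at every time $t$, the difference between promise and actual payoff, multiplied by $\lambda^t$, is at most $\varepsilon=\lambda^n\zeta/(1-\lambda)$. All promises meet their constraints. The profile is therefore $\varepsilon$-stable and pays the leader at least $\mathrm{opt}-\varepsilon$. Choosing $2^n=\Theta(b)$ and $\zeta=\Theta(b^{-2/(k-1)})$ gives the claim. ∎

By Carathéodory's theorem, $k+2$ outcomes per lottery suffice. Theorem 5 thus holds with deterministic updates if every action is available in $k+2$ copies.

Without copies, deterministic updates still achieve the exponent $1/(k+1)+\log(1/\lambda)$. For the first $n$ steps, remember the action sequence and promise the conditional mean of the above promises. Afterwards, use one continuation per action and round it to a $\zeta$-net of size $O(\zeta^{-(k+1)})$. Convexity of the sets $X_v$ permits both changes.

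## 4 Games that compute with weights

For the lower bound, we attach a weight vector $u\in\mathbb R^{k+1}$ to each history and estimate the weighted payoff $u\cdot x$. The weights belong to the analysis and are not part of the game. They start at the leader's unit vector $e$.

Each vertex $v$ gets a *potential* $H_v(u)$ and an *update* $L_v$, which changes only the owner's weight. Every potential will be a nonnegative quadratic form divided by a linear form that is positive wherever we use it.

There are three kinds of vertices. Below, $\varphi$ is a rational linear form that does not involve $u_i$.

- An **assignment** $u_i:=\varphi$ with stake $D$ is owned by $i$. It has two actions $\pm$, with rewards defined by $u\cdot r_\pm=\pm D(u_i-\varphi(u))$. Both successors have the same potential $H'$. The update replaces $u_i$ by $\varphi(u)$, and $H_v=\lambda H'\circ L_v$. Unless stated otherwise, $D=1$ and the successors coincide.
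- A **fork** of $i$ with target $\varphi$ has the same owner and rewards, with $D=1$. The potentials $H_\pm$ of its successors may differ, but do not depend on $u_i$. The update replaces $u_i$ by $\varphi+\lambda(H_--H_+)/2$, and $H_v=\lambda(H_++H_-)/2$.
- A **choice** is owned by player 1. Its update is the identity, and each action satisfies $H_v(u)=u\cdot r(v,a)+\lambda H_{T(v,a)}(u)$. A **relay** is a choice with one action, whose reward is zero unless stated otherwise. Both successors of a fork will be relays.

For all these actions, with $u'=L_vu$, we have
$$H_v(u)=u'\cdot r(v,a)+\lambda H_{T(v,a)}(u').\tag{1}$$

Every vertex also has an action *quit*, which leads to a sink with zero rewards. Quitting pays $-B$ to everybody, except that the owner of an assignment or fork gets $0$. The constant $B\geq1$ is chosen last.

Consecutive vertices will have different owners, so any move can be answered by quitting. For large $B$, the owner's value is therefore exactly $0$ at assignments and forks, and is as negative as we like at choices.

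A *block* $(s',y')$ is given by linear forms $s',y'$ in $u_1,u_2$, with $s'$ not a multiple of $u_2$. It consists of the assignments
$$u_3:=s',\qquad u_1:=s'+y',\qquad u_2:=2u_3-u_1,$$
where the second right-hand side is rewritten in terms of $u_2$ and the new $u_3$. It produces $(u_1,u_2,u_3)=(s'+y',s'-y',s')$.

We obtain curvature from the self-similarity of the parabola. Fix a rational $g>1$ with $\lambda g<1$, and a small rational $\eta>0$. Put $s=(u_1+u_2)/2$ and $y=(u_1-u_2)/2$.

The *test vertex* is a choice with potential $y^2/s$. It has an action for each $\xi$ in a finite rational $\lambda^2\eta$-net of $[-\eta,\eta]$. The reward of this action is given by $u\cdot r=2\xi y-\xi^2s$. It leads back to the test vertex through the block
$$s'=g^2s,\qquad y'=g\lambda^{-2}(y-\xi s),$$
with stakes $5\eta$. Equation (1) holds because $\lambda^4y'^2/s'=(y-\xi s)^2/s$. We call this part of the game the *test loop*.

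**Lemma 6.** *There are $0<\eta<\kappa<\frac12$, depending only on $\lambda$ and $g$, such that the following hold at the test vertex whenever $u\ge0$, $s>0$, and $u_3\le s$.*

*(a) If $|y|\le\kappa s$, no weight decreases in the next pass, which ends with $u_3=s'$.*

*(b) If $|y|>\kappa s$, then $u\cdot x\le y^2/s$ for the payoff $x$ of every play from the test vertex.*

*(c) If $|y|\le\eta s$, some action gives $|y'|\le\eta s'$. At each of its assignments $u_i:=\varphi$, the updated weights satisfy $|\partial_iH'|\le5\eta$.*

*Proof.* Choose $\kappa<\frac12$ with $\kappa(1+2g\lambda^{-2})\le g^2-1$. Then $s'-|y'|\ge(1+\kappa)s$ in case (a), which proves it.

In the loop, only players 1, 2, and 3 have positive rewards. These are at most $C_1\eta$, where $C_1$ depends only on $\lambda$ and $g$. Thus $u\cdot x\le3C_1\eta s/(1-\lambda)$. For small $\eta$ this is at most $\kappa^2s$, which proves (b).

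For (c), take $\xi$ within $\lambda^2\eta$ of $y/s$. The three successor potentials are
$$\lambda^2y'^2/u_3,\qquad\lambda(u_1-u_3)^2/u_3,\qquad\frac{(u_1-u_2)^2}{2(u_1+u_2)},$$
where $y'=g\lambda^{-2}((1-\xi)u_3/g^2-u_2)$ in the first. Their derivatives in $u_3$, $u_1$, and $u_2$ are bounded in absolute value by $4\eta+\eta^2$, $2\eta$, and $2\eta$, respectively. ∎

We call case (b) an *overflow*. A pair $(v,u)$ with $u\ge0$ is *safe* if, on every path from $v$ up to quitting or the first overflow,

- no update decreases a weight,
- the loop is entered only with $s>0$ and $u_3\le s$, and
- the weights after $j$ steps are at most $C_0g^j\|u\|$.

Here $C_0\ge1$ is a constant of the game. By Lemma 6(a), a path that enters the loop correctly keeps these properties.

## 5 From weights to memory

We now show that memory is needed if the weights spread over many well separated values. Our games have the shape of Figure 1.

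```
start -> hub -> binary tree -> fork -> ... -> fork -> assignments -> hub
                                |              |
                              probe          probe
                                +--------------+--> test loop
```
*Figure 1: a generator. Each leaf has its own forks, probes, and assignments. Relays are omitted.*

A *round* is a path from the hub to its next visit. The *inner* vertices are those on rounds, together with all relays. A pair $(v,u)$ is *reached* if the updates produce it from $(v_0,e)$ along some path, no later than the first overflow.

**Definition 7 (generator).** Let $h>2k+2$ and $\Lambda\ge1$. A game as in Section 4 is an *$(h,\Lambda)$-generator* if the following hold for some $0<c_0\le1$ and all $n$.

1. A chain of assignments leads from $v_0$ to the hub. The hub is the root of a complete binary tree with $h$ levels of assignments. Each leaf leads back to the hub, and the only further branching is at $k$ or fewer forks. One branch of each fork leaves for the test loop, through its relay and a chain of assignments called a *probe*. All rounds have the same length, which is at most $h+4k$.
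2. The pair $(v_0,e)$ is safe, and from it the loop is entered only with $|y|\le\eta s$. At every reached pair, some player other than the owner has weight at least $1$. At reached pairs outside the loop, $\|\nabla H_v\|\le1$.
3. If $v$ is inner and $(v,u)$ is reached by the end of round $n$, then every $(v,u')$ with $\|u'-u\|\le c_0\Lambda^{-n}$ is safe and has $\|\nabla H_v(u')\|\le1/(4h)$.
4. If two different sequences of $n$ leaves produce weights $u,u'$ at the hub, then their midpoint is safe there, and
$$H_{\rm hub}(u)+H_{\rm hub}(u')-2H_{\rm hub}\big(\tfrac{u+u'}2\big)\ge c_0\Lambda^{-2n}.$$

**Lemma 8.** *In a generator with large $B$, some profile with deterministic updates is stable for all players and pays the leader $H_{v_0}(e)$.*

*Proof.* Use the weights as memory, promise $\nabla H_v(u)$, and never quit. At the test vertex, follow Lemma 6(c). At a fork, toss a fair coin. At an assignment, choose probabilities with
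$$p_+-p_-=-\lambda\,\partial_iH'(L_vu)/D.$$
This number lies in $[-1,1]$ by property 2 and Lemma 6(c). For the last assignment of a probe, we use that $y^2/s$ has partial derivatives of size at most $2\eta$ when $|y|\le\eta s$.

Differentiating the definition of $H_v$ shows, for each kind of vertex, that the promise equals the expected reward plus $\lambda$ times the expected next promise. The promises are bounded independently of $B$. They are therefore the actual payoffs, and they meet the constraints of choices when $B$ is large.

At an assignment or fork, $H_v$ does not depend on the owner's weight, so she receives her value $0$. Finally, homogeneity gives $e\cdot\nabla H_{v_0}(e)=H_{v_0}(e)$. ∎

**Lemma 9.** *Let $0<\omega<1$ satisfy $g\lambda^\omega<1$. Consider an $(h,\Lambda)$-generator with large $B$ in which the owners of all assignments and forks are constrained. Then $\mathrm{err}(b)\ge c\,b^{-\beta/(1-\omega)}$, where*
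$$\beta=\frac{(h+4k)\log(1/\lambda)+2\log\Lambda+2k+1}{h-2k-2}.$$

*Proof.* Fix an $\varepsilon$-stable profile with $b$ states that pays the leader at least $\mathrm{opt}-\varepsilon$. We may assume $\varepsilon\le1$. Let $v_t,m_t,u^t$ be the vertex, memory state, and weights at time $t$.

*Step 1: violations are small.* Put $\nu(v,m)=\max(0,-x_i(v,m))$ if $v$ is an assignment or fork of $i$, and $\nu=0$ elsewhere. A player may quit at time $t$ whenever she owns $v_t$ and $\nu(v_t,m_t)>0$. Hence $\lambda^t\,\mathbb E\,\nu(v_t,m_t)\le(k+1)\varepsilon$.

Let $W(v,m)$ be the expectation of $\sum_j(\lambda g)^j\nu(v_j,m_j)$ when play starts at $(v,m)$. Since $\nu$ is bounded,
$$W_0:=W(v_0,m_0)\le C\sum_jg^j\min(\varepsilon,\lambda^j)\le C\varepsilon^{1-\omega}\sum_j(g\lambda^\omega)^j\le C\varepsilon^{1-\omega}.$$

*Step 2: regrets are small.* Define $R(v,m,u)=H_v(u)-u\cdot x(v,m)$, with $R=0$ at the sink. Suppose that $u'=L_vu\ge u\ge0$. Then
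$$u\cdot x(v,m)\le u'\cdot x(v,m)+\|u'\|\,\nu(v,m).$$
Let $i$ own $v$, and let $(v',m')$ be the next pair. From (1) and $H_v\ge0$ we get
$$R(v,m,u)\ge\lambda\,\mathbb E\,R(v',m',u')+B\Pr(\text{quit})\sum_{p\ne i}u_p-\|u'\|\,\nu(v,m).\tag{2}$$

Iterate (2) from a safe pair, stopping at the first overflow, where $R\ge0$ by Lemma 6(b). The remainder after $j$ steps is at least $-C(\lambda g)^j\|u\|$, which tends to zero. Thus
$$R(v,m,u)\ge-C\|u\|\,W(v,m)\qquad\text{for safe }(v,u).\tag{3}$$

For a suitable constant $C_2$, the function
$$S_t(u)=R(v_t,m_t,u)+C_2g^tW(v_t,m_t)$$
is therefore nonnegative whenever $(v_t,u)$ is safe and $\|u\|\le2C_0g^t$. This covers all the weights in properties 3 and 4. Write $S_t=S_t(u^t)$ if $v_t$ is inner, and $S_t=0$ otherwise.

By Lemma 8, $R(v_0,m_0,e)\le\varepsilon$. Iterate (2) from the start, now also stopping at time $t$ if $v_t$ is inner. This yields
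$$\lambda^t\,\mathbb E[R(v_t,m_t,u^t);\ v_t\text{ inner}]\le\varepsilon+CW_0 .$$
We also have $(\lambda g)^t\,\mathbb E\,W(v_t,m_t)\le W_0$. Iterating without the extra stop, and keeping the quitting term at time $t$, bounds the probability of quitting by property 2. With $\varepsilon'=C\varepsilon^{1-\omega}$, we obtain
$$\mathbb E\,S_t\le\lambda^{-t}\varepsilon',\qquad\Pr(\text{quit at time $t$ outside the loop})\le\lambda^{-t}\varepsilon'.\tag{4}$$

*Step 3: the lotteries are almost fair.* Let round $n$ end at time $N$, and put $\rho=c_0\Lambda^{-n}$. Suppose that $t\le N$ and $v_t$ is inner. Changing one coordinate of $u^t$ by $\pm\rho$ keeps $S_t(\cdot)$ nonnegative. Property 3 then gives
$$\|x(v_t,m_t)\|\le\frac1{4h}+\frac{S_t}{\rho}.$$

At a tree vertex or fork, the owner's payoff is $p_+-p_-$ plus $\lambda$ times her expected next payoff. The next vertex is inner or the sink. Therefore
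$$|p_+-p_-|\le\frac1{2h}+\frac{S_t+\mathbb E[S_{t+1}\mid\text{history up to }t]}{\rho}.$$

Say that a *fault* occurs if, before time $N$, the play quits outside the loop or meets a tree vertex or fork with $|p_+-p_-|>1/h$. By (4) and Markov's inequality,
$$\Pr(\text{fault})\le CN\lambda^{-N}\Lambda^n\varepsilon'.$$

Until the first fault, each fork sends the play out of the round with probability at most $3/4$. So $n$ rounds are completed without a fault with probability at least $4^{-kn}-\Pr(\text{fault})$. Any one sequence of leaves contributes at most
$$\Big(\frac{1+1/h}{2}\Big)^{hn}\le2^{(2-h)n}$$
to this probability.

*Step 4: a memory state serves only one sequence.* Fix the state $m_N$ at the hub. Then $S_N(\cdot)$ is $H_{\rm hub}$ plus a fixed affine function. It is nonnegative at the midpoints in property 4. Hence $S_N(u)+S_N(u')\ge c_0\Lambda^{-2n}$ for the weights of any two different sequences of leaves.

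For each memory state, at most one sequence can thus have $S_N<c_0\Lambda^{-2n}/2$. It follows that
$$\tfrac12c_0\Lambda^{-2n}\Big(4^{-kn}-\Pr(\text{fault})-b\,2^{(2-h)n}\Big)\le\mathbb E\,S_N\le\lambda^{-N}\varepsilon'.$$

Take $n=\lceil\log(2b)/(h-2k-2)\rceil$, so that $b\,2^{(2-h)n}\le4^{-kn}/2$. Then
$$4^{-kn}\le CN\lambda^{-N}\Lambda^{2n}\varepsilon'.$$
Since $N\le C+n(h+4k)$ and $N\le C2^n$, we conclude that $\varepsilon'\ge c\,b^{-\beta}$. ∎

It remains to construct, for each $g$, generators with $h\to\infty$ and
$$\frac{\log\Lambda}{h}\le\frac1{k-1}+o(1).\tag{5}$$
Indeed, (5) gives $\beta\le\gamma+o(1)$. Given $\delta>0$, we choose $\omega$ small, then $g$ close to $1$, and then $h$ large, so that $\beta/(1-\omega)\le\gamma+\delta$.

In both constructions, $h$ is even and $\alpha\in(0,1)$ is a rational with $\alpha^h\ge\frac12$. A small rational $\sigma>0$ is chosen after all other parameters except $B$. In their proofs, constants in $O(\cdot)$ do not depend on $\sigma$.

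## 6 Nash equilibria with three players

If the leader is constrained, all weights can grow together. We use this to write the sequence of leaves into the digits of $y/s$.

**Theorem 10.** *For every rational $\lambda\in(0,1)$ and every $\delta>0$, there is a game with $k=2$ followers in which $\mathrm{err}(b)=\Omega(b^{-\gamma-\delta})$ for Nash equilibria.*

*Proof.* The leader is player 3. The game starts with $u_1:=u_3$ and $u_2:=u_3$. The hub has potential $y^2/s$. The levels of the tree alternate between $u_3:=u_1/\alpha$ and $u_1:=u_3/\alpha$.

Within a round, let $s,y$ denote the values at the hub. At the leaves, these are linear forms in the current $u_1,u_2$. The potentials in the tree are consistent if every leaf has potential $\lambda^{-h}y^2/s$.

Leaf $a\in\{0,\dots,2^h-1\}$ is a fork of player 3 with target $u_1$. Its branches are as follows.

- One relay leads to the hub through the block $\big(4s,\ 2^{2-h}(y+a\sigma s)\big)$. Its reward is given by $u\cdot r=-4^{1-h}\lambda^4(2a\sigma y+a^2\sigma^2s)$. Its potential is then $4^{1-h}\lambda^4y^2/s$.
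- The other relay leads to the test vertex through the block $(Js,qy)$. Its potential is $\lambda^4(q^2/J)\,y^2/s$.

Choose rationals $q$ and $J\ge4$ with $q^2/J=2\lambda^{-h-5}-4^{1-h}$. The leaf then has the required potential. Rounds have length $h+5$, so property 1 holds.

Consider the convex cone
$$U=\{u:\ |y|<2\sigma s,\ \ 0<\alpha u_3<u_1\}$$
of hub weights, and start a round in $U$. Every assignment in the tree strictly increases its weight. The fork raises $u_3$ from $\alpha u_1$ to $u_1+O(\sigma^2s)$. All weights are now below $3s$, and either block raises them above $3s$.

The first block replaces $y/s$ by $2^{-h}(y/s+a\sigma)$ and returns to $U$ when $2\sigma<1-\alpha$. The second enters the loop with $u_3=s'$ and $|y'|\le\eta s'$ when $\sigma$ is small. If $g^h\ge4$, the growth bound holds too. So all of $U$ is safe.

The hub is first reached with $u=(1,1,1)$, and always with $u_3=s\ge1$ and $0\le y/s\le\sigma$. Up to scaling, these weights lie in a compact subset of $U$. The strict inequalities above therefore survive a perturbation of constant size at any inner vertex. All gradients outside the loop are $O(\sigma)$. This proves properties 2 and 3.

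After $n$ rounds we have $s=4^n$, and different sequences of leaves give different multiples of $\sigma2^{-hn}$ for $y/s$. Property 4 follows with $\Lambda=2^h$. This is (5), and Lemma 9 applies. ∎

## 7 Leader equilibria

An unconstrained leader's weight never changes. We therefore let the followers' weights converge to it from below, and store the sequence of leaves in the remaining gaps. The gaps must spread in all $d=k-1$ dimensions, including the direction in which they shrink. Continued fractions provide enough linear maps for this.

Let $d\ge2$ and $z^0=(2,1,\dots,1)\in\mathbb R^d$. Define the convex cones
$$K=\{z>0:\ z_2<2z_1,\ z_i<13z_j\ \forall i,j\},\qquad K'=\{z>0:\ z_2\le z_1,\ z_i\le12z_j\ \forall i,j\}.$$

**Lemma 11.** *For every integer $Q\ge2$, there is a set $\mathcal F$ of $\Omega(Q^d/\log Q)$ integer $d\times d$ matrices, with entries in $[0,4Q]$ and nonzero leading principal minors, such that:*

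*(a) for $F\in\mathcal F$ and $z\in K$, the vector $Fz$ lies in $K'$ and has entries in $[Qz_1,12Qz_1]$;*

*(b) for each $n$, the vector $F_n\cdots F_1z^0$ determines $F_1,\dots,F_n\in\mathcal F$.*

*Proof.* Let $E_a=\begin{pmatrix}a&1\\1&0\end{pmatrix}$ for integers $a\geq1$. There are $\Omega(Q^2)$ coprime pairs $(p,q)$ with $Q\le p\le2Q$ and $1\le q<p$. For each, Euclid's algorithm gives a product $P=E_{a_1}\cdots E_{a_l}$ with first column $(p,q)$, entries at most $p$, and $l=O(\log Q)$. Keep only the products with the most frequent length $l$.

A matrix $F\in\mathcal F$ acts on $(z_1,z_2)$ by $E_1P$ for such a $P$. For $j\ge3$, it sets $(Fz)_j=z_j+c_jz_1$ with any integers $Q<c_j\le2Q$. The count, the bounds on the entries, and (a) follow directly. The leading principal minors are $p+q$ and $\pm1$.

For (b), suppose $z_1>z_2>0$. Then $E_a(z_1,z_2)=(az_1+z_2,z_1)$ has the same property, and $a$ is the integer part of the ratio of its entries. The first two coordinates of $F_n\cdots F_1z^0$ thus determine all the products $P$.

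They also determine the first coordinates $z_1^0,\dots,z_1^{n-1}$ of the intermediate vectors, which grow by a factor of at least $Q$ in each step. Coordinate $j\ge3$ equals $1+\sum_tc_j^{(t)}z_1^{t-1}$. Two digits differ by at most $Q-1$, so a difference in one digit outweighs all earlier ones. The digits are therefore determined as well. ∎

**Theorem 12.** *For every $k\ge3$, every rational $\lambda\in(0,1)$, and every $\delta>0$, there is a game with $k$ followers in which $\mathrm{err}(b)=\Omega(b^{-\gamma-\delta})$ for both leader and Nash equilibria.*

*Proof.* The leader will own no vertex, so the two notions coincide. Let $h$ be the largest even number with $2^h\le|\mathcal F|$, and label the leaves with distinct matrices from $\mathcal F$. Put $\Lambda=100^{2d+2}Q$. Then (5) holds as $Q\to\infty$, and $|Fz|\le\Lambda|z|$ for all $F\in\mathcal F$ and all $z$.

Write $\tau=u_{k+1}$ and $z_i=\tau-u_i$ for $i\le k$, and let $z=(z_1,\dots,z_d)$. The last gap $z_k$ serves as a temporary register. By $z_i:=\psi$ we mean $u_i:=\tau-\psi$, and similarly for targets of forks. A weight increases when its gap decreases.

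*The rounds.* The game starts with $z_k:=2\sigma\tau$, followed by $z_i:=\sigma z_i^0\tau$ for $i=1,\dots,d$. The hub has potential $|z|^2/\tau$. Let $\bar z$ denote the value of $z$ at the start of the current round. A round has three parts.

1. The levels of the tree alternate between $z_k:=\alpha z_1$ and $z_1:=\alpha z_k$.
2. The leaf labelled $F$ begins a chain of $d$ forks of follower $k$. The $j$th has target $100^{-j}\bar z_1$ for $z_k$.
3. For $i=1,\dots,d$, we assign $z_k:=100^{-d-i}\bar z_i$ and then $z_i:=(F\bar z)_i/\Lambda$.

After the tree, $\bar z=(\alpha^{-h}z_1,z_2,\dots,z_d)$. When $z_i$ is assigned in part 3, the other gaps hold nonzero multiples of
$$(F\bar z)_1,\dots,(F\bar z)_{i-1},\ \bar z_i,\dots,\bar z_d.$$
These determine $\bar z$, because the leading principal minors are nonzero. Every right-hand side is thus a linear form in the other weights, as required. Including relays, a round has $h+4d$ steps.

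*The probes.* For a rational linear form $\ell$ and a rational $J\ge3$, a probe consists of
$$u_k:=2\tau+\ell(\bar z),\qquad u_1:=(J-2)\tau+u_k,\qquad u_2:=2J\tau-u_1.$$
It enters the test loop with $s=J\tau$ and $y=\ell(\bar z)$. Its potential is $\lambda^3\ell(\bar z)^2/(J\tau)$, which does not depend on $u_k$. By rescaling $\ell$ and choosing $J$, we can obtain any positive rational multiple of $\ell(\bar z)^2/\tau$.

If the probes of leaf $F$ have potentials $P_1,\dots,P_d$, the leaf has potential
$$\Big(\frac{\lambda^4}{2}\Big)^d\frac{|F\bar z|^2}{\Lambda^2\tau}+\sum_{j=1}^d\Big(\frac{\lambda^2}{2}\Big)^jP_j.$$
The rational quadratic form $\lambda^{-h}|\bar z|^2-(\lambda^4/2)^d|F\bar z|^2/\Lambda^2$ is positive definite. Completing squares writes it as a sum of $d$ squares of rational forms with positive rational coefficients. We can therefore choose the probes so that every leaf has potential $\lambda^{-h}|\bar z|^2/\tau$.

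Potentials now agree across each level of the tree, and the root has potential $|z|^2/\tau$. Consecutive vertices have different owners. Property 1 holds.

*Safety.* Consider the convex cone of hub weights
$$U=\{u:\ z\in K,\ \ |z|<2\sigma|z^0|\tau,\ \ \alpha z_1<z_k<\tau\},$$
and start a round in $U$. Each assignment in the tree strictly decreases its gap, and the tree ends with $z_1,z_k\ge\bar z_1/2$.

A fork misses its target by $O(|\bar z|^2/\tau)=O(\sigma\bar z_1)$. For small $\sigma$, this is less than half the target. As $\bar z\in K$, the successive values of $z_k$ in parts 2 and 3 strictly decrease. Lemma 11(a) gives
$$(F\bar z)_i/\Lambda\le12\cdot100^{-2d-2}\,\bar z_1<100^{-2d}\,\bar z_j\qquad\text{for all }i,j.$$
So part 3 also decreases each $z_i$. The round ends in $U$, with $z\in K'$, $|z|\le|\bar z|$, and $z_k>z_1$.

For small $\sigma$, every probe has $|\ell(\bar z)|<\eta\tau$. It raises $u_k,u_1,u_2$ from below $\tau$ to above $\tau$, and enters the loop with $u_3<3\tau\le s$ and $|y|<\eta s$. Weights outside the loop are at most $C\tau$. Hence all of $U$ is safe, and so is $(v_0,e)$.

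*The remaining properties.* At reached pairs we have $\tau=1$. Outside the loop, each potential is a sum of squares of linear forms, divided by $\tau$. These forms have coefficients $O(1)$ and values $O(\sigma)$, so the gradients are $O(\sigma)$. This gives property 2.

After the leaves $F_1,\dots,F_n$, we have
$$z=\sigma\Lambda^{-n}F_n\cdots F_1z^0.\tag{6}$$
Every hub weight reached up to then satisfies $z\in K'$, $\sigma\Lambda^{-n}\le|z|\le\sigma|z^0|$, and $z_1\le z_k\le2\sigma$. Up to scaling, $K'$ is a compact subset of $K$. In a round that starts from such a weight, all strict inequalities in the safety argument therefore hold with slack at least $c|\bar z|$.

The finitely many updates of a round and its probes are uniformly Lipschitz near these weights. So the inequalities survive a perturbation of size $c_0\Lambda^{-n}$ at any inner vertex, if $c_0$ is small. This gives property 3.

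Finally, Lemma 11(b) and (6) show that different sequences of leaves give $|z-z'|\ge\sigma\Lambda^{-n}$. The expression in property 4 equals $|z-z'|^2/2$, and the midpoint lies in $U$. The game is an $(h,\Lambda)$-generator, and Lemma 9 applies. ∎

Stable profiles with deterministic updates are among those covered by these theorems, and the profile of Lemma 8 has deterministic updates too. This gives a lower bound in the extended observation model of [7] itself.

**Corollary 13.** *In the games of Theorem 12, every exact leader strategy profile with $b$ memory states and deterministic updates pays the leader $\Omega(b^{-\gamma-\delta})$ less than she obtains with unbounded memory. The same holds for Nash equilibria in the games of Theorems 10 and 12.*

## 8 Conclusions

With public lotteries and $k\geq2$ followers, $O(\varepsilon^{-1/\gamma})$ memory states suffice for error $\varepsilon$, where $\gamma=2/(k-1)+\log_2(1/\lambda)$. For rational discount factors, no smaller power of $1/\varepsilon$ suffices in all games. We proved this for Nash equilibria with at least three players and for leader equilibria with at least four. Approaching the pure optimum, in contrast, takes only $O(\log(1/\varepsilon))$ states.

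Two questions remain open. One is the optimal exponent for leader equilibria with exactly two followers. The other is whether deterministic updates attain $\gamma$ without copies of actions.
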